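# The Number of Phases Needed for Networked SIS Models with Phase-Type Transmissions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spreading process can be made Markovian by fitting a phase-type distribution to its transmission times. We ask how many phases the fit needs if it must serve all networks with $n$ nodes. We study this question for the susceptible-infected-susceptible (SIS) model with exponential recovery. To reproduce the spectral stability condition with relative error $\varepsilon$, $O(\varepsilon^{-1}\log^2 n)$ phases suffice for every transmission distribution, and constant transmission times require this order. For a Weibull distribution of fixed noninteger shape $\alpha$, the least number is $\log n\,\log(1/\varepsilon)/(2\pi^2\alpha)+O(\log n+\log^2(1/\varepsilon))$. For these Weibull distributions and large $n$, every fit with at most $c\log^2n$ phases also mispredicts an outbreak: for some network, initial state and recovery rate, with high probability one of the two processes infects almost all nodes and the other almost none. Conversely, $C\log^2n$ phases reproduce the sample paths on every network with high probability, over $n$ mean infectious periods and for all recovery rates $\delta\ge1$.

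## I. Introduction

Measured transmission times of diseases and online content are often far from exponential. For renewal transmissions, Cator, van de Bovenkamp and Van Mieghem [2] derived a mean-field epidemic threshold, which was later evaluated for Weibull distributions in [5]. Ogura and Preciado [1] justified the corresponding stability condition for phase-type distributions. Their method fits a distribution with $p$ phases to the transmission times, without reference to the network, and then tests a matrix of size $np$. It was extended in [3], [4]. Its generality rests on the denseness of phase-type distributions, which gives no bound on $p$.

Known bounds concern the approximation of a distribution, rather than of a process over a network. Aldous and Shepp [6] limit how concentrated a phase-type distribution can be. Algebraic rates for Erlang and gamma mixtures hold under smoothness assumptions [7], [8]. Weibull distributions of shape $\alpha<1$ are mixtures of exponentials and have been fitted as such [9]. Much faster rates are known in rational approximation [10]–[13], and a sharp count for approximating $t^{-\beta}$ by exponential sums appears in [14]. These results do not produce phase-type fits of Weibull distributions with $\alpha>1$, for which weights of both signs are the obstacle.

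In this paper, we determine how far the size of the models in [1] can be reduced. We assume that recovery times are exponential and that the fit is chosen before the network. We prove three results.

1. The worst case, over all transmission distributions, of the order needed to reproduce the spectral condition is $\Theta(\varepsilon^{-1}\log^2n)$ (Theorem 3.2). No smoothness or moment assumption is made.
2. For Weibull distributions of noninteger shape, the order is $\log n\,\log(1/\varepsilon)/(2\pi^2\alpha)$ up to $O(\log n+\log^2(1/\varepsilon))$. For integer shapes it is bounded in $n$ (Theorem 4.3). Both kinds of shape occur in the experiments of [1].
3. For noninteger shapes and large $n$, the order needed to avoid predicting the opposite outcome of an outbreak is $\Theta(\log^2n)$. This is for recovery rates $\delta\ge1$ and outbreaks that occur by time $n/\delta$. For constant transmission times, at least a power of $n$ is needed (Theorem 5.3).

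The lower bounds hold for all phase-type distributions, including those with cycles. We borrow the variance inequality of [6], Newman's logarithmic integral estimate [10], and the classical use of Gaussian quadrature and Blaschke products for Markov functions (see [11], [13]). For $\alpha<1$, our Weibull upper bound is essentially an application of these last two tools. The new ingredients are an adaptive fit of an arbitrary distribution, a positive representation of Weibull densities with $\alpha>1$, and a network that amplifies a polynomially small fitting error.

Section II gives the model and the positive representation. Sections III and IV treat the spectral condition for arbitrary and for Weibull transmission times, respectively. Section V treats outbreaks.

### A. Mathematical Preliminaries

Graphs are simple and undirected, and $A$ denotes the adjacency matrix. The largest real part of the eigenvalues of a matrix is written $\eta(\cdot)$. Throughout, $n\ge4$ and $0<\varepsilon\le1/2$. The letters $c,C$ denote positive constants that may change from line to line. They and the $O(\cdot)$ terms depend only on the Weibull shape $\alpha$, and are absolute in Section III.

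A phase-type distribution $(\phi,S)$ of *order* $p$ is the absorption time of a Markov chain with $p$ transient states, initial probability vector $\phi$ and subgenerator $S$. With $v=-S\mathbf 1$, its Laplace transform is
$$r(s)=\phi^\top(sI-S)^{-1}v .$$
This is a real rational function that vanishes at infinity. It has at most $p$ poles, all in the open left half-plane.

**Lemma 1.1.** The function $r^{-1/p}$ is concave on $[0,\infty)$.

*Proof.* Kill the chain at rate $s$ and condition on absorption before killing. The conditioned chain is Markov with $p$ transient states. Its absorption time has mean $-(\log r)'(s)$ and variance $(\log r)''(s)$. By [6], the variance of a phase-type distribution of order $p$ is at least its squared mean divided by $p$. This inequality is equivalent to $(r^{-1/p})''\le0$. ∎

The next two lemmas are known. The first is Zolotarev's bound. The second is Gaussian quadrature for the measure $d\mu/\omega$.

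**Lemma 1.2** ([13, Sec. 3]). For $0<a<b$ and $M\ge1$, there are $y_1,\dots,y_M>0$ such that $B(x)=\prod_i(x-y_i)/(x+y_i)$ satisfies
$$\max_{[a,b]}|B|\le2\exp\Big(-\frac{\pi^2M}{2\log(4b/a)}\Big).$$

**Lemma 1.3** ([15, Sec. 3.4]). Let $\mu$ be a finite positive measure on $[\lambda,\infty)$ with infinite support. Let $\omega$ be a polynomial of degree $2q-1$ that is positive on $[\lambda,\infty)$. There is a positive measure $\tilde\mu$ with $q$ atoms in $[\lambda,\infty)$ such that $\int (P/\omega)\,d\mu=\int (P/\omega)\,d\tilde\mu$ for all polynomials $P$ of degree at most $2q-1$.

## II. SIS Model and Phase-Type Fits

We use the model of [1] with exponential recovery. Let $F$ be a distribution on $(0,\infty)$ with Laplace transform $f$.

**Definition 2.1.** In the *SIS model* with transmission distribution $F$ and recovery rate $\delta$, a node that becomes infected stays so for an exponential time $R$ of rate $\delta$. It also starts a renewal process $T_1<T_2<\cdots$ with inter-renewal distribution $F$. At each $T_j<R$ it *transmits*, infecting all its susceptible neighbors. All recovery and inter-renewal times are independent. A given set of nodes becomes infected at time $0$.

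Note that $\Pr(T_j<R)=f(\delta)^j$. The stability condition of [2] is
$$(1+\eta(A))f(\delta)<1. \tag{1}$$
For a fit $(\phi,S)$, the condition proved in [1, Sec. IV] is $\delta>\delta_1$, where
$$\delta_1=\eta\big(I\otimes S^\top+(A+I)\otimes(\phi v^\top)\big).$$

**Lemma 2.2.** If the graph has an edge, then $\delta_1$ is the unique positive solution of $(1+\eta(A))r(\delta_1)=1$.

*Proof.* Diagonalize $A$. The characteristic polynomial of the matrix above is then the product of $\det(sI-S)\,(1-(1+a)r(s))$ over the eigenvalues $a$ of $A$. The stated solution is a root for $a=\eta(A)$. No root has larger real part, because $|(1+a)r(s)|\le(1+\eta(A))r(\operatorname{Re}s)$ for $\operatorname{Re}s\geq0$. ∎

We ask that the recovery rate which the fit declares critical be nearly critical in (1).

**Definition 2.3.** Let $P_F(n,\varepsilon)$ be the least order of a phase-type distribution such that
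$$e^{-\varepsilon}\le(1+\eta(A))f(\delta_1)\le e^{\varepsilon} \tag{2}$$
for every graph with $n$ nodes and at least one edge.

By Lemma 2.2, condition (2) says that $|\log(r/f)|\le\varepsilon$ at $\delta_1$. We always have $1/n\le r(\delta_1)\le1/2$. For a clique on $m$ nodes together with $n-m$ isolated nodes, we denote $\delta_1$ by $s_m$, so that $r(s_m)=1/m$.

**Assumption 2.4.** $F(t)=1-e^{-t^\alpha}$ for a fixed $\alpha>0$.

Under this assumption we write $g=F'$ and $k=\lceil\alpha\rceil-1$. Since $|F(t)-t^\alpha|\le t^{2\alpha}/2$, for $s>0$ we have
$$s^\alpha f(s)=\Gamma(\alpha+1)+O(s^{-\alpha}),\qquad c\le(1+s)^\alpha f(s)\le C. \tag{3}$$

### A. Positive Representations of Weibull Distributions

Given $\lambda>0$, let $e_\nu$ be the Erlang density with $\nu$ phases of rate $\lambda$. Let $h_x$ be the density of a sum of $k+1$ independent exponential variables, $k$ of rate $\lambda$ and one of rate $x$. We first expand a power of $t$ in these densities. Put
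$$\beta_\gamma(\nu)=\frac{\lambda^{-\gamma}\,\Gamma(\nu)}{\Gamma(\gamma)\Gamma(\nu+1-\gamma)} .$$

**Lemma 2.5.** For $\gamma>k$ and $t>0$,
$$\frac{t^{\gamma-1}}{\Gamma(\gamma)}=\sum_{\nu>k}\beta_\gamma(\nu)e_\nu(t)+\frac{(-1)^k\sin\pi\gamma}{\pi}\int_\lambda^\infty h_x(t)\Big(\frac x\lambda-1\Big)^k\frac{dx}{x^{\gamma+1}} .$$

*Proof.* For $0<\gamma<1$, the left side equals $\pi^{-1}\sin(\pi\gamma)\int_0^\infty e^{-xt}x^{-\gamma}dx$. On $x<\lambda$, write $e^{-xt}=e^{-\lambda t}e^{(\lambda-x)t}$, expand the second factor and integrate. This gives
$$\frac{t^{\gamma-1}}{\Gamma(\gamma)}=\sum_{\nu\ge1}\beta_\gamma(\nu)e_\nu(t)+\frac{\sin\pi\gamma}{\pi}\int_\lambda^\infty e^{-xt}x^{-\gamma}dx .$$
Both sides are analytic in $\operatorname{Re}\gamma>0$, so the identity holds there. Now let $\gamma>k$ and substitute
$$e^{-xt}=\frac1\lambda\sum_{\nu=1}^k\Big(1-\frac x\lambda\Big)^{\nu-1}e_\nu(t)+\Big(1-\frac x\lambda\Big)^k\frac{h_x(t)}x ,$$
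which is checked by taking Laplace transforms. For $\nu\le k$,
$$\int_\lambda^\infty(x/\lambda-1)^{\nu-1}x^{-\gamma}dx=\lambda^{1-\gamma}\,\Gamma(\nu)\Gamma(\gamma-\nu)/\Gamma(\gamma).$$
By the reflection formula, the substitution contributes $-\beta_\gamma(\nu)e_\nu$ for each $\nu\le k$. These contributions cancel the first $k$ terms of the series. ∎

The power series of $g$ alternates in sign. The next proposition shows that a suitable $\lambda$ nevertheless makes all the relevant weights nonnegative.

**Proposition 2.6.** Let Assumption 2.4 hold and let $L$ be sufficiently large. There exist $\lambda\in[e^{-L},e^L]$, an integer $N$ with $k\le N\le CL$, numbers $c_\nu\ge0$, and a finite nonnegative measure $\mu$ on $[\lambda,\infty)$ such that
$$g_L=\sum_{k<\nu\le N}c_\nu e_\nu+\int h_x\,d\mu(x)$$
satisfies
$$\int_0^t|g_L-g|\le e^{-L}\min(1,t^\alpha)\quad\text{for all }t>0. \tag{4}$$
If $k\ge1$, then $\lambda\ge1$. The measure $\mu$ is zero for integer $\alpha$ and has infinite support otherwise.

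*Proof.* The case $\alpha=1$ is trivial. If $\alpha<1$, then $e^{-t^\alpha}=\int e^{-xt}d\mu_0(x)$ for a positive stable law $\mu_0$. Take $N=0$ and $\lambda=e^{-L}$, and let $\mu$ be the restriction of $\mu_0$ to $[\lambda,\infty)$. Setting $t=1/\lambda$ shows that $\mu_0([0,\lambda])\le\exp(1-\lambda^{-\alpha})\le e^{-L}$. Hence the left side of (4) is at most $e^{-L}\min(1,\lambda t)$, which suffices.

Let $\alpha>1$. For a large constant $K$, fixed in Step 2, set
$$\tau=(2L)^{1/\alpha},\quad Y=(256\tau)^\alpha,\quad J=\lceil e^3Y\rceil,\quad\lambda=KL^{1-1/\alpha},\quad N=\lfloor8\lambda\tau\rfloor .$$
Until $K$ is fixed, the constants $C$ do not depend on it. We have $\lambda\tau\ge KL$ and $J^{\alpha-1}/\lambda^\alpha\le C/K$. For large $K$ we also have $N\ge\alpha J$.

Put $Q(y)=\sum_{j<J}(-y)^j/j!$. From $j!\ge(j/e)^j$ we get
$$|Q(y)-e^{-y}|\le2e^{-2J}\qquad(y\in\mathbb C,\ |y|\le Y). \tag{5}$$
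Maximizing over $t$ gives $t^{\alpha j}e^{-\lambda t/2}/j!\le(Cj^{\alpha-1}/\lambda^\alpha)^j\le2^{-j}$ for $1\le j<J$. Therefore
$$\sum_{j<J}t^{\alpha j}/j!\le2e^{\lambda t/2}\qquad(t\ge0). \tag{6}$$

*Step 1: expansion.* Consider the truncated density
$$\bar g(t)=\alpha t^{\alpha-1}Q(t^\alpha)=\sum_{j=1}^Ja_j\frac{t^{\alpha j-1}}{\Gamma(\alpha j)},\qquad a_j=(-1)^{j-1}\frac{\Gamma(\alpha j+1)}{j!}.$$
By Lemma 2.5, $\bar g=\sum_{\nu>k}c_\nu e_\nu+\int h_x\,d\mu$, where
$$c_\nu=\sum_{j=1}^Ja_j\beta_{\alpha j}(\nu),\qquad\frac{d\mu}{dx}=\frac{(-1)^k}{\pi x}\Big(\frac x\lambda-1\Big)^k\sum_{j=1}^Ja_j\sin(\pi\alpha j)\,x^{-\alpha j}.$$
Since $|a_{j+1}/a_j|\le Cj^{\alpha-1}$, we have
$$\sum_{j=2}^J|a_j|x^{-\alpha j}\le (C/K)\,x^{-\alpha}\qquad(x\ge\lambda). \tag{7}$$
If $\alpha$ is an integer, then $\mu=0$. Otherwise $(-1)^k\sin\pi\alpha>0$, so by (7) the density of $\mu$ is positive for large $K$. The measure is finite because $\alpha>k$.

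*Step 2: $c_\nu>0$ for $k<\nu\le128\lambda\tau$.* Put $m=\nu-\alpha$. By Hankel's formula for $1/\Gamma$, the number $c_\nu$ is a positive multiple of
$$I_\nu=\frac1i\int e^ww^{-m}Q\big((w/\lambda)^\alpha\big)\frac{dw}w .$$
The contour consists of a circle $|w|=\sigma$ and the two sides of $(-\infty,-\sigma]$.

First let $\nu$ exceed a large constant $\nu_0$. For $\sigma\le256\lambda\tau$, the number $y=(\sigma/\lambda)^\alpha$ satisfies $y\le Y$ and $y/\sigma\le C/K$. By continuity, we can therefore choose $\sigma\in[m,2m]$ with $\sigma-\alpha y=m$. At $w=\sigma e^{i\vartheta}$,
$$e^ww^{-m}e^{-(w/\lambda)^\alpha}=e^{\sigma-y}\sigma^{-m}e^{\psi(\vartheta)},$$
where
$$\psi(\vartheta)=\sigma(e^{i\vartheta}-1-i\vartheta)-y(e^{i\alpha\vartheta}-1-i\alpha\vartheta).$$
For large $K$ we have $\operatorname{Re}\psi\le-\sigma\vartheta^2/10$ on $[-\pi,\pi]$. Dominated convergence shows that $\sqrt\sigma\int_{-\pi}^\pi e^\psi d\vartheta\to\sqrt{2\pi}$ as $\sigma\to\infty$ and $y/\sigma\to0$. The integral is real by symmetry. Using (5) on the circle and (6) on the rays, we obtain
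$$e^{y-\sigma}\sigma^mI_\nu=\int_{-\pi}^\pi e^\psi d\vartheta+O(e^{-J}\sigma^{-1/2})+O(e^{-\sigma}).$$
This is positive once $\nu_0$, $K$ and $L$ exceed constants depending only on $\alpha$. Fix such a $\nu_0$.

Now let $k<\nu\le\nu_0$. The reflection formula gives $|\beta_\gamma(\nu)|\le C\lambda^{-\gamma}$ for all $\gamma\ge1$, while $a_1\beta_\alpha(\nu)\ge c\lambda^{-\alpha}$. By (7), $c_\nu>0$ if $K$ is large enough. Fix such a $K$.

*Step 3: truncation.* For $\nu>N$ and $j\le J$, we have $0<\Gamma(\nu)/\Gamma(\nu+1-\alpha j)\le\nu^{\alpha j-1}$. Hence (6) gives $|c_\nu|\le2\alpha\nu^{\alpha-1}e^{\nu/2}\le e^{3\nu/4}$. Also $\int_0^te_\nu\le(e\lambda t/\nu)^\nu$. It follows that, for $u\ge\tau$ and $t\le u$,
$$\sum_{\nu>8\lambda u}|c_\nu|\int_0^te_\nu\le(t/u)^\alpha\sum_{\nu>8\lambda u}e^{-\nu/4}\le e^{-2L}\min(1,t^\alpha). \tag{8}$$
By (5), the last bound also holds for $\int_0^t|\bar g-g|$ when $t\le16\tau$. Taking $u=\tau$ in (8) proves (4) for $t\le\tau$, with $2e^{-2L}$ in place of $e^{-L}$.

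It remains to bound the masses beyond $\tau$. That of $g$ is $e^{-2L}$. By Step 2,
$$0\le g_L\le\bar g-\sum_{\nu>128\lambda\tau}c_\nu e_\nu ,$$
so (8) with $u=16\tau$ gives $\int_\tau^{16\tau}g_L\le3e^{-2L}$.

Each component of $g_L$ is the density of a sum of at most $N$ exponential variables with rates at least $\lambda$. Its mass beyond $16\tau$ is at most $2^Ne^{-8\lambda\tau}\le e^{-2L}$. Thus $g_L$ has total mass at most $2$, and mass at most $2e^{-2L}$ beyond $16\tau$. Altogether, $\int_0^\infty|g_L-g|\le8e^{-2L}\le e^{-L}$. ∎

## III. Arbitrary Transmission Times

In this section, $F$ is any distribution on $(0,\infty)$. It may have atoms and may be spread over arbitrarily many time scales. We fit it by a chain of phases whose mean lengths are adapted to $\log(F+1/n)$.

**Proposition 3.1.** There is a phase-type distribution of order at most $C\varepsilon^{-1}\log^2n$ such that $|\log(r(s)/f(s))|\le\varepsilon$ whenever $s\geq0$ and $f(s)\ge1/(2n)$.

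*Proof.* Put $F^+=F+1/n$ and $G=\log F^+$. The measure $dG$ on $(0,\infty)$ has mass $H=\log(n+1)$. For $0<\theta\le1/20$, define
$$\Lambda(t)=\frac1\theta\int\frac t{t+u}\,dG(u).$$
This function is strictly concave and increases from $0$ to $H/\theta$. Moreover, $t^2\Lambda'(t)$ is increasing. The *grid points* are $t_i=\Lambda^{-1}(i)$ for the integers $0\le i<H/\theta$.

Draw $T$ from $F$ and round it at random to one of its two adjacent grid points, preserving its conditional mean. If $T$ exceeds the last grid point, round it down. If the result is $t_j$, run $j$ consecutive exponential phases with means $t_1-t_0,\dots,t_j-t_{j-1}$. This defines a phase-type distribution of order less than $H/\theta$, apart from a possible atom at $0$, which we remove at the end.

Fix $s>0$. The transform of this distribution is $r(s)=\int y\,dF$. Here $y(0)=1$, $y(t_i)=y(t_{i-1})/(1+s(t_i-t_{i-1}))$, and $y$ is linear between grid points and constant after the last one. Let $d(u)\in(0,\infty]$ be the distance from $u$ to the next grid point. Then $y'/y=-s/(1+sd)$ almost everywhere. Hence $y(t)=e^{-st+V(t)}$, where $V$ is nondecreasing and
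$$0\le V(t)\le\min\Big(st,\ s^2\int_0^td(u)\,du\Big).$$
In particular,
$$0\le r(s)-f(s)\le\int y\min(1,V)\,dF. \tag{9}$$
Put $r^+=r(s)+1/n$. Since $y$ is nonincreasing and at most $1$,
$$y(t)F^+(t)\le r^+\quad\text{for all }t\ge0. \tag{10}$$
Define $t_*$ by $\Lambda'(t_*)=s$, with $t_*=0$ if there is no solution. We split the integral in (9) at $2t_*$.

*The range $t>2t_*$.* For $u\in(t_*,t]$ we have $\frac t{t+u}-\frac{t_*}{t_*+u}\ge\frac18$. Therefore
$$G(t)-G(t_*)\le8\theta\,(\Lambda(t)-\Lambda(t_*)).$$
For an integer $m\ge0$, consider those $t>2t_*$ with $m\le\Lambda(t)-\Lambda(t_*)<m+1$. Their $F$-mass is at most $(e^{8\theta(m+1)}-1)F^+(t_*)$. Grid steps beyond $t_*$ have length at least $1/s$, so $y(t)\le2^{1-m}y(t_*)$ for these $t$. By (10), the whole range contributes at most
$$r^+\sum_{m\ge0}2^{1-m}\big(e^{8\theta(m+1)}-1\big)\le C\theta r^+ .$$

*The range $t\le2t_*$.* Divide it into cells $(a,2a]$ with $a=2^{-j}t_*$, $j\ge0$. For one cell, put
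$$x=sa,\qquad D=G(2a)-G(a/2),\qquad W=\int_{(a,2a]}y\,dF .$$
We may assume $D>0$, since otherwise $W=0$. The definition of $\Lambda$ gives $a\Lambda'(a)\ge2D/(9\theta)$.

If $a\Lambda'(a)\ge8$, then $\Lambda(4a)-\Lambda(2a)\ge1$, and so $d\le1/\Lambda'(4a)\le16/\Lambda'(a)$ on $[0,2a]$. If $a\Lambda'(a)<8$, we use $V(2a)\le2x$. In both cases,
$$V(2a)\le\frac{32(x+x^2)}{a\Lambda'(a)}\le\frac{C\theta(x+x^2)}D .$$

If $x\ge8$, the first case applies because $\Lambda'(a)\ge s$. Then $d\le16/s$, which gives $y(a)\le e^{-x/34}y(a/2)$. For $x<8$ this last inequality holds up to a constant factor. The cell has $F$-mass at most $(e^D-1)F^+(a/2)$, so (10) yields
$$W\le r^+\min\big(1,\ C(e^D-1)e^{-x/34}\big).$$
If $D\le1+x/68$, then $W/D\le Cr^+e^{-x/68}$. Otherwise $x\le68H$ and $W/D\le68r^+/(1+x)$. Thus
$$W\,V(2a)\le C\theta r^+\big[(x+x^2)e^{-x/68}+x\,\mathbf 1_{\{x\le68H\}}\big].$$
The values of $x$ form a geometric sequence with ratio $1/2$. The sum over all cells is therefore at most $C\theta Hr^+$.

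We have shown that $0\le r-f\le C\theta H(r+1/n)$. Take $\theta=c\varepsilon/H$ with $c$ small. Then $f\le r\le e^\varepsilon f$ on the bounded set where $f\ge1/(2n)$. Finally, put one more phase at the start of the chain, so fast that it multiplies $r$ by at least $e^{-\varepsilon}$ on this set. This removes the atom at $0$, and the order is at most $1+H^2/(c\varepsilon)$. ∎

This construction is optimal up to a constant factor.

**Theorem 3.2.** For all $n\ge4$ and $0<\varepsilon\le1/2$,
$$c\,\frac{\log^2n}\varepsilon\le\sup_FP_F(n,\varepsilon)\le C\,\frac{\log^2n}\varepsilon .$$
The lower bound holds when $F$ is the point mass at $1$.

*Proof.* Take the fit of Proposition 3.1. At the point where $f=1/(2n)$ we have $r<1/n$. Hence every $\delta_1$ lies in the set where $f\ge1/(2n)$, and (2) holds.

For the lower bound, let $f(s)=e^{-s}$, $m=\lfloor\sqrt n\rfloor$ and $\ell=\log m$. Condition (2) gives $s_m\ge\ell-\varepsilon$ and $s_{m^2}\le2\ell+\varepsilon$. By Lemma 1.1, $(r(s)^{-1/p}-1)/s$ is nonincreasing. Comparing its values at $s_m$ and $s_{m^2}$, we get
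$$2+\frac\ell p\le m^{1/p}+1\le\frac{s_{m^2}}{s_m}\le2+\frac{3\varepsilon}{\ell-\varepsilon}.$$
Therefore $p\ge\ell(\ell-\varepsilon)/(3\varepsilon)\ge c\varepsilon^{-1}\log^2n$. ∎

## IV. Weibull Transmission Times

In this section we work under Assumption 2.4. We begin with the lower bound, whose proof uses only the property (3) of $f$.

**Proposition 4.1.** Let $\alpha$ be noninteger, $L\ge1$ and $X\ge1$. If a phase-type distribution of order $p$ satisfies $|\log(r/f)|\le e^{-L}$ on $[e^{11L/\alpha},X]$, then
$$p\ge\frac{L\log X}{2\pi^2}-C(\log X+L^2).$$

*Proof.* We may assume that $\log X$ exceeds a large constant multiple of $L$, since the claim is trivial otherwise. Put $a=e^{11L/\alpha}$ and $\Delta(s)=s^\alpha r(s)-\Gamma(\alpha+1)$. By (3) and the monotonicity of $r$,
$$|\Delta(s)|\le\begin{cases}Ca^\alpha,&0<s\le a,\\ Ce^{-L},&a\le s\le X,\\ C(s/X)^\alpha,&s\ge X.\end{cases} \tag{11}$$

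The function $r(-w^2)$ has at most $p$ poles $w_j$ in $\operatorname{Re}w>0$, counted with multiplicity, and none on the imaginary axis. Let $B(w)=\prod_j(w-w_j)/(w+\bar w_j)$. This function is real on the positive axis and has modulus one on the imaginary axis. Define
$$u_0=e^La^{\alpha+1/2},\qquad u_1=e^{-L}\sqrt X,\qquad\Phi(w)=B(w)^2\frac w{w+u_0}\Big(\frac{u_1}{w+u_1}\Big)^{\lceil2\alpha\rceil+1}.$$

The function $r(-w^2)w^{2\alpha-1}\Phi(w)$ is analytic in the right half-plane and continuous on its closure. It is $O(|w|^{-2})$ at infinity. Its integral over the imaginary axis therefore vanishes, that is,
$$\int_0^\infty y^{2\alpha}r(y^2)\operatorname{Im}\big[e^{i\pi\alpha}\Phi(iy)\big]\frac{dy}y=0.$$
Rotating the contour also gives $\int_0^\infty\Phi(iy)\,dy/y=\int_0^\infty\Phi(w)\,dw/w$. Combining the two identities, we obtain
$$\Gamma(\alpha+1)\,|\sin\pi\alpha|\int_0^\infty\Phi(w)\frac{dw}w\le\int_0^\infty|\Delta(y^2)\Phi(iy)|\frac{dy}y\le Ce^{-L}\log X. \tag{12}$$
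The last step uses (11) and $|\Phi(iy)|\le\min\{1,\ y/u_0,\ (u_1/y)^{\lceil2\alpha\rceil+1}\}$.

We bound the left side as in [10]. For $w>0$, the modulus of the $j$th factor of $B$ lies between $\big|w-|w_j|\big|/(w+|w_j|)$ and $1$. Also,
$$\int_0^\infty\log\Big|\frac{w-1}{w+1}\Big|\frac{dw}w=-\frac{\pi^2}2 .$$
Let $U=\log(u_1/u_0)=\frac12\log X-O(L)$, so that $U\ge\frac14\log X$. We have $\Phi\ge0$ on the positive axis and $\Phi\ge cB^2$ on $[u_0,u_1]$. Jensen's inequality gives
$$\int_0^\infty\Phi(w)\frac{dw}w\ge cU\exp(-\pi^2p/U).$$
Since $\sin\pi\alpha\ne0$, (12) implies $\pi^2p\ge U(L-C)$. This proves the claim. ∎

The next proposition attains the same leading constant. It also gives a total variation bound for use in Section V.

**Proposition 4.2.** Let $L$ be sufficiently large and $X\ge1$. There is a phase-type distribution of order at most
$$\frac{L\log X}{2\pi^2}+C(\log X+L^2)$$
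such that $|r/f-1|\le Ce^{-L}$ on $[e^{-L},X]$. For $X=1$, it is within $e^{-L/3}$ of $F$ in total variation. For integer $\alpha$, the order can be taken to be at most $CL$.

*Proof.* The function $g_L$ of Proposition 2.6 has the transform
$$f_L=\sum_{k<\nu\le N}c_\nu z^\nu+z^km,\qquad z(s)=\frac\lambda{\lambda+s},\qquad m(s)=\int\frac x{x+s}\,d\mu(x).$$
Since $F(t)\ge\frac12\min(1,t^\alpha)$, (4) gives $|f_L-f|\le2e^{-L}f$ on $[0,\infty)$. For integer $\alpha$, normalizing $g_L$ yields the required distribution, of order $N$.

Let $\alpha$ be noninteger, and put
$$b=Xe^{L/(\alpha-k)},\qquad M=\big\lceil(L+2)\log(4be^L)/\pi^2\big\rceil .$$
Lemma 1.2 gives a product $B$ of degree $M$ with $|B|\le e^{-L/2}$ on $[e^{-L},b]$. Apply Lemma 1.3 with $\omega(x)=(x+b)^j\prod_i(x+y_i)$, where $j\in\{1,2\}$ makes the degree odd. We obtain a measure $\tilde\mu$ with $q\le(M+3)/2$ atoms. Define $\tilde m$ from $\tilde\mu$ as $m$ was defined from $\mu$. Then $\tilde m(0)=m(0)$ and $\tilde m(b)=m(b)$.

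Replace $\mu$ by $\tilde\mu$ in $g_L$, and divide by the total mass $f_L(0)=1+O(e^{-L})$. The result is phase-type of order $N+q$. Indeed, take a line of $N$ phases of rate $\lambda$, and for each atom add one phase that leads into the last $k$ phases of the line (into absorption if $k=0$). This order satisfies the stated bound.

For $s\notin(-\infty,0)$, the function $\frac x{x+s}(1-B(s)B(x))$ of $x$ has the form $P/\omega$ in Lemma 1.3, because $B(s)B(-s)=1$. Hence
$$m(s)-\tilde m(s)=B(s)\int\frac x{x+s}B(x)\,d(\mu-\tilde\mu)(x). \tag{13}$$
On $[b,\infty)$ we have $|B|\le1$, and $\mu+\tilde\mu$ has mass at most $4m(b)$ there. Recall that $\lambda\ge1$ if $k\ge1$. For $0\le s\le X$, (3) then gives
$$z(s)^km(b)\le\Big(\frac{1+b}{1+s}\Big)^kf_L(b)\le\frac{Cb^{k-\alpha}}{(1+s)^k}\le Ce^{-L}f(s). \tag{14}$$
For $s\in[e^{-L},X]$, (13) yields
$$|m(s)-\tilde m(s)|\le e^{-L}\big(m(s)+\tilde m(s)\big)+4m(b).$$
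Together with (14), this shows that $z^k|m-\tilde m|\le Ce^{-L}f$ on $[e^{-L},X]$. The relative error bound follows.

Now let $X=1$, so that $M\le CL^2$. Put $E=\int h_x\,d(\mu-\tilde\mu)$. In the sector $|\arg s|\le\pi/2+1/M$ we have
$$|z(s)|\le2,\qquad\Big|\frac x{x+s}\Big|\le2,\qquad|B(s)|^2\le\Big(\frac{M+1}{M-1}\Big)^M\le C .$$
By (13), and by (14) at $s=0$, the transform $z^k(m-\tilde m)$ of $E$ has modulus at most $Ce^{-L/2}$ in this sector. Laplace inversion along the two boundary rays gives $|E(t)|\le CMe^{-L/2}/t$. The integral of $|E|$ over $[e^{-L/\alpha},e^{2L}]$ is therefore at most $CL^3e^{-L/2}$.

Outside this interval we bound $\int h_x\,d\mu$ and $\int h_x\,d\tilde\mu$ separately. The mass of a nonnegative function on $[0,t]$ is at most $e$ times its transform at $1/t$. So the masses below $e^{-L/\alpha}$ are at most $Cf(e^{L/\alpha})+Ce^{-L/2}\le Ce^{-L/2}$. Each $h_x$ has mean at most $(k+1)e^L$, so the masses above $e^{2L}$ are at most $Ce^{-L}$. With (4), the total variation distance is at most $CL^3e^{-L/2}\le e^{-L/3}$. ∎

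Combining the two propositions determines the required order.

**Theorem 4.3.** Let Assumption 2.4 hold, and let $n\ge4$ and $0<\varepsilon\le1/2$. If $\alpha$ is not an integer, then
$$P_F(n,\varepsilon)=\frac{\log n\,\log(1/\varepsilon)}{2\pi^2\alpha}+O\big(\log n+\log^2(1/\varepsilon)\big).$$
If $\alpha$ is an integer, then $P_F(n,\varepsilon)\le C\log(1/\varepsilon)$.

*Proof.* For the upper bounds, use Proposition 4.2 with $L=\log(1/\varepsilon)+C$ and $X=Cn^{1/\alpha}$. For large constants, $|\log(r/f)|\le\varepsilon$ on $[e^{-L},X]$, while $r(e^{-L})>1/2$ and $r(X)<1/n$. Thus every $\delta_1$ lies in this interval, and (2) holds.

For the lower bound, we may assume that $\varepsilon$ is below a small constant and that $n>\varepsilon^{-2}$. Otherwise the error term dominates. Condition (2) gives $|\log(mf(s_m))|\le\varepsilon$, and we know that $r(s_m)=1/m$. Both transforms are decreasing, so $|\log(r/f)|\le\varepsilon+1/m$ on $[s_m,s_{m+1}]$. Hence $|\log(r/f)|\le2\varepsilon$ on $[s_{\lceil1/\varepsilon\rceil},s_n]$.

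By (3), $s_{\lceil1/\varepsilon\rceil}\le(2\varepsilon)^{-11/\alpha}$ and $\log s_n=\alpha^{-1}\log n+O(1)$. Now apply Proposition 4.1 with $e^{-L}=2\varepsilon$ and $X=s_n$. ∎

**Remark 4.4.** The main term dominates when $\varepsilon\to0$ and $\log(1/\varepsilon)=o(\log n)$. Let $\delta_*$ be the rate that gives equality in (1). The function $-sf'(s)/f(s)$ lies between positive constants when $s$ is bounded away from $0$. Hence Theorem 4.3 also holds with $|\log(\delta_1/\delta_*)|\le\varepsilon$ in place of (2).

**Remark 4.5.** Any fixed fit has $r(s)=O(1/s)$ and hence $\delta_1=O(\eta(A))$, with constants depending on the fit. In contrast, $\delta_*$ has order $\eta(A)^{1/\alpha}$. For $\alpha<1$, a fixed fit therefore underestimates $\delta_*$ by an unbounded factor. This is consistent with the simulations in [1], which show a discrepancy at $\alpha=1/2$, the only shape below one tested there.

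## V. Outbreaks

We now turn from the spectral condition to the stochastic process itself.

**Definition 5.1.** Two transmission distributions are *$(n,\gamma)$-separated* if there exist a graph with $n$ nodes, an initially infected set and a recovery rate $\delta\ge1$ with the following two properties.

- Under one distribution, with probability at least $1-\gamma$, at least $n-n^{2/3}$ nodes are infected at some time $t\le n/\delta$.
- Under the other, with probability at least $1-\gamma$, at most $n^{2/3}$ nodes are ever infected.

The next proposition shows that a small discrepancy at a single point is enough for separation. It applies to any two distributions on $(0,\infty)$.

**Proposition 5.2.** Fix $0<\kappa\le1/60$, and let $\varepsilon=n^{-\kappa}$ with $n$ sufficiently large in terms of $\kappa$. Suppose that two distributions have transforms $f$ and $r$ satisfying
$$n^{-1/2}\le f(\delta)\le\varepsilon^{10},\qquad|\log(r(\delta)/f(\delta))|>\varepsilon$$
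for some $\delta\ge1$. Then they are $(n,11\varepsilon)$-separated.

*Proof.* Let $u_-<u_+$ be the two numbers $f(\delta)$ and $r(\delta)$. Choose a prime $D\in[\varepsilon^{-8},2\varepsilon^{-8}]$. Put $b=\lfloor(1-\varepsilon/2)/(Df(\delta))\rfloor$ if $f(\delta)=u_-$, and $b=\lceil(1+\varepsilon/2)/(Df(\delta))\rceil$ otherwise. Since $Df(\delta)\le2\varepsilon^2$, we have
$$Dbu_-\le1-\varepsilon/3,\qquad Dbu_+\ge1+\varepsilon/3,\qquad Db\le2\sqrt n .$$

Take the incidence graph of the points and the nonvertical lines of $\mathbb F_D^2$. It is $D$-regular with $2D^2$ vertices, and any two vertices have at most one common neighbor. Replace each vertex by a *class* of $b$ nodes, and each edge by a complete bipartite graph. The resulting *core* has degree $Db$ and $2D^2b\le n^{2/3}$ nodes. Infect all nodes of $N_0=D\lceil\varepsilon^{-3}\rceil$ classes at time $0$. We first study the process on the core alone.

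*The distribution with value $u_-$.* An infectious period contains on average $u_-/(1-u_-)$ transmissions. Each transmission starts at most $Db$ new periods, and $Dbu_-/(1-u_-)\le1-\varepsilon/4$. Summing over generations, the expected total number of transmissions is at most $(N_0/D)(4/\varepsilon)\le8\varepsilon^{-4}$.

*The distribution with value $u_+$.* Sample in advance the clocks of the first infectious period of each node. Call a class *open* if $T_1<R$ for one of its nodes. Classes are open independently, with probability
$$\rho=1-(1-u_+)^b\ge(1+\varepsilon/4)/D .$$
Define the *reached* classes recursively, as the initial classes and the neighbors of open reached classes. By induction, every node of a reached class is infected at some time, so every open reached class transmits. It does so no later than the sum of the first recovery times of all core nodes. By Markov's inequality, this sum exceeds $n/\delta$ with probability at most $n^{-1/3}\le\varepsilon$.

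Examine the reached classes one at a time, and put $M=\lceil\varepsilon^{-6}\rceil$. Suppose that they are exhausted after $t$ examinations, with $j<M$ of them open. Then $t\ge N_0$ and $t\ge jD-\binom j2\ge j(D-M)$. It follows that $j\le(1-\varepsilon/8)\rho t$. The examined states are independent Bernoulli variables, so Chernoff's inequality bounds the probability of this event by
$$\sum_{t\ge N_0}e^{-\varepsilon^2\rho t/128}\le CD\varepsilon^{-2}e^{-1/(128\varepsilon)}\le\varepsilon .$$
Thus at least $M$ classes transmit by time $n/\delta$, with probability at least $1-2\varepsilon$.

*The remaining nodes.* Mark each class independently with probability $\varepsilon^5$. Under the first distribution, some marked class transmits with probability at most $8\varepsilon$. Under the second, no marked class transmits by time $n/\delta$ with probability at most $2\varepsilon+e^{-1/\varepsilon}\le3\varepsilon$. Fix a marking for which these two probabilities sum to at most $11\varepsilon$.

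Complete the core to $n$ nodes, joining each new node to all nodes of the marked classes. The process on this graph agrees with the process on the core until a marked class transmits. At that moment, all the new nodes become infected. This proves the proposition. ∎

We can now determine the order needed to predict outbreaks.

**Theorem 5.3.** The following statements hold for all sufficiently large $n$.

1. Let Assumption 2.4 hold with noninteger $\alpha$. Every phase-type distribution of order at most $c\log^2n$ is $(n,n^{-c})$-separated from $F$.
2. Let Assumption 2.4 hold. There is a phase-type distribution of order at most $C\log^2n$, or at most $C\log n$ for integer $\alpha$, with the following property. For every graph with $n$ nodes, every initially infected set and every $\delta\ge1$, the two SIS models can be coupled to agree on $[0,n/\delta]$ with probability at least $1-1/n$. In particular, this distribution is not $(n,1/3)$-separated from $F$.
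3. Let $F$ be the point mass at $1$. Every phase-type distribution of order at most $n^{1/60}$ is $(n,11n^{-1/60})$-separated from $F$.

*Proof.* 1) Put $L=\kappa\log n$ and $\varepsilon=e^{-L}$, and define $X$ by $f(X)=n^{-1/2}$. The lower bound of Proposition 4.1 is then at least
$$\Big(\frac\kappa{4\pi^2\alpha}-C\kappa^2\Big)\log^2n-C\log n .$$
Fix $\kappa\le1/60$ so small that the coefficient of $\log^2n$ is positive. If $p\le c\log^2n$ with $c$ small, then $|\log(r/f)|>\varepsilon$ at some $\delta\in[e^{11L/\alpha},X]$. By (3), $n^{-1/2}\le f(\delta)\le C\varepsilon^{11}\le\varepsilon^{10}$. Proposition 5.2 now applies.

2) Use Proposition 4.2 with $X=1$ and $L=12\log n$. The fit is within $n^{-4}$ of $F$ in total variation. Drive the recoveries in both models by the same Poisson clocks of rate $\delta$. Draw inter-renewal times, in the order in which they are needed, from a sequence of independent optimally coupled pairs. The two models agree until a pair with unequal entries is drawn.

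Let $Z$ be the number of draws made by the Weibull model up to time $n/\delta$. Whether the $j$th draw is made is independent of the $j$th pair. Hence the probability of disagreement is at most $n^{-4}E[Z]$. For the same reason, the expected number of drawn times exceeding $1$ is $e^{-1}E[Z]$.

At a given node, each such time is completed, is interrupted by a recovery, or is still running at time $n/\delta$. At most $n/\delta\le n$ are completed, on average at most $n$ are interrupted, and at most one is still running. Thus $E[Z]\le en(2n+1)\le9n^2$, and the probability of disagreement is at most $1/n$.

3) Put $\varepsilon=n^{-1/60}$ and $\ell=\frac14\log n$. Both $f(\ell)$ and $f(2\ell)$ lie in $[n^{-1/2},\varepsilon^{10}]$. Suppose that $|\log(r/f)|\le\varepsilon$ at both points. Lemma 1.1, applied at $0$, $\ell$ and $2\ell$, gives $1+e^{(2\ell-\varepsilon)/p}\le2e^{(\ell+\varepsilon)/p}$. Equivalently,
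$$\log\cosh\frac{\ell-\varepsilon/2}p\le\frac{3\varepsilon}{2p}.$$
Since $\log\cosh x\ge\min(x,x^2)/3$ for $x\ge0$, this forces $p\ge c\ell^2/\varepsilon>n^{1/60}$. So if $p\le n^{1/60}$, Proposition 5.2 applies at one of the two points. ∎

**Remark 5.4.** For noninteger $\alpha$, the order in statement 2 cannot be improved even if a fixed $\delta$ is known before fitting. Let $p\le c\log^2n$, and let $s$ be the point of discrepancy found in the proof of statement 1. Then $s\ge\delta$ for large $n$. Take $\lfloor n/2\rfloor$ disjoint edges and infect one end of each. On each edge, the path determines the variable $e^{-(s-\delta)T_1}\mathbf 1_{\{T_1<R\}}$, and with probability tending to one all these variables are determined by time $n/\delta$. Each has mean $f(s)$ or $r(s)$, depending on the model, and variance at most its mean. Since $n\varepsilon^2f(s)\to\infty$, Chebyshev's inequality shows that the total variation distance between the two path laws tends to one.

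## VI. Conclusion

We have bounded the number of phases that a network-independent fit needs in the SIS model with exponential recovery. For the spectral condition, the bounds match up to a constant factor in the worst case over all distributions. For Weibull distributions of noninteger shape, they match in the leading constant when $\varepsilon\to0$ and $\log(1/\varepsilon)=o(\log n)$. For these shapes, no fixed fit predicts outbreaks on all networks, and the necessary and sufficient order in the setting of Section V is $\Theta(\log^2n)$. We have not determined the constant in this last bound, nor matching lower bounds for integer shapes.
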